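\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\clip}{\operatorname{clip}}
\title{Private Matching with Polylogarithmic Capacity Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how closely a matching market can be cleared by prices or admission cutoffs that are published under differential privacy. For $n$ individuals and $m$ goods that are substitutes, we give a polynomial-time, pure $\eps$-differentially private mechanism that meets every capacity up to an additive slack of $\operatorname{polylog}(n,m)/\eps$. For school choice with arbitrary preferences, it produces a matching that is exactly stable after capacities are adjusted by this amount. The previous guarantee was of order $\sqrt m/\eps$ and used approximate privacy. For minimum-cost matching, in any dimension, the same slack gives a total cost that exceeds the nonprivate optimum by an inverse polynomial. A second, inefficient mechanism obtains polylogarithmic slack for arbitrary valuations over small bundles when prices are paid in money. Lower bounds show that logarithmic slack is always needed, and that with neither substitutes nor money the slack can be $\Omega(m/\eps)$.
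\end{abstract}

\section{Introduction}

Minimum-cost matching and deferred acceptance \cite{GS62} are the two standard methods of centralized assignment. The outcome of either can be described by one number per good: a price in the first case \cite{SS71} and an admission cutoff in the second \cite{AL16}. Given these numbers, participants can work out their own matches.

The inputs, such as locations, test scores and rankings, are sensitive. Hu, Nguyen and Rahimian \cite{HNR26} determine the cost of publishing an entire matching of $n$ points in $\R^d$ under metric privacy. The optimal excess cost is $\Theta(n\min\{d,\log n\}/\eps)$. Metric privacy gives little protection between records that are far apart. Differential privacy hides any change to a record, but it rules out publishing a useful assignment \cite{HHRRW14}. The established alternative is to publish only prices and let each individual see only their own match. Privacy then prevents the capacities from being met exactly. The basic question is how much slack they need.

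The known guarantees are polynomial. For stable matching with $m$ schools, Kannan, Morgenstern, Roth and Wu \cite{KMRW15} need slack $\widetilde O(\sqrt m/\eps)$ per school, under approximate privacy. For weighted matching under pure privacy, Hsu, Huang, Roth, Roughgarden and Wu \cite{HHRRW14} need $\widetilde O(1/(\alpha^3\eps))$ copies of each good to lose at most $\alpha$ per individual. Both run an auction with private counters. They pay for each time an individual changes their choice, and an exact auction can require many such changes.

We avoid following an auction. The server instead solves a few entire markets in which each capacity increases with its own price. For any such supply curves, replacing one individual changes the equilibrium quantities by $O(1)$ in total over all goods, however long the resulting chain of rejections. The quantities can therefore be released with Laplace noise. Repeatedly doubling the slopes of the curves then locates all prices in parallel.

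This is not enough for stable matching, because the errors of many schools can flow into a single school. We cap the error that each good can absorb. The same stability property shows that at most half of the goods being located can be matched by goods that approach their cap. Restarting the search at those goods finishes after logarithmically many phases.

Our results are as follows. In this summary, the number of goods and the inverse precision are polynomial in $n$.
\begin{itemize}
\item Every matching market with substitutes can be cleared with slack $O(\log^4 n/\eps)$, in polynomial time and under pure privacy (Theorem~\ref{thm:main}).
\item For stable matching, this reduces the dependence on $m$ from $\sqrt m$ to polylogarithmic (Corollary~\ref{cor:stable}). For minimum-cost matching, it gives total excess cost $1/\operatorname{poly}(n)$ (Corollary~\ref{cor:cost}).
\item With payments, slack $\widetilde O(k/\eps)$ suffices for arbitrary valuations over bundles of size $k$ (Theorem~\ref{thm:money}). If capacities may not be exceeded, the supply needed for a $(1-\alpha)$-optimal weighted matching is $\widetilde\Theta(1/(\alpha\eps))$ (Section~\ref{sec:ext}).
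\item These bounds are optimal up to logarithmic factors. In contrast, school choice with families who need three seats together requires slack $\Omega(m/\eps)$ (Theorem~\ref{thm:lower}).
\end{itemize}

Appendix~\ref{app:related} discusses earlier work on private allocation and the origins of the techniques.

\section{Problem Setup and Privacy Preliminaries}

\paragraph{Markets.}
There are $m$ public goods with capacities $s_j\ge0$. The private record of individual $i\in[n]$ determines a measurable \emph{choice rule} $\chi_i:\R_{\ge0}^m\to\Z_{\ge0}^m$, which gives the bundle taken at each price vector. We assume $\|\chi_i(p)\|_1\le k$, and $\chi_{ij}(p)=0$ whenever $p_j>1$. Matching is the case $k=1$.

Common prices cannot separate identical individuals, so ties are broken by lottery. Fix a resolution $\eta\in(0,1/4]$ and draw independent $U_i$ uniformly from $(0,\eta)^m$. When $p\in[0,1]^m$ is published, individual $i$ receives $\chi_i(p+U_i)$. The loads are $D(p)=\sum_i\chi_i(p+U_i)$. We call $p$ \emph{$K$-clearing} if
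\begin{equation}\label{eq:clearing}
D_j(p)\le s_j+K\quad\text{for all }j,\qquad
D_j(p)\ge s_j-K\quad\text{whenever }p_j>0.
\end{equation}
Throughout, $\eps\in(0,1]$ is the privacy parameter, $\beta\in(0,1/2]$ is the failure probability, and
\[
\Lambda=\log\frac{2nmk}{\eta\beta}.
\]
Running times count arithmetic operations, noise samples and evaluations of choice rules.

\paragraph{Substitutes.}
A vector-valued function $\chi$ of the prices is \emph{substitutable} if, whenever $p\le q$ coordinatewise,
\begin{equation}\label{eq:subs}
\chi_j(p)\le\chi_j(q)\quad\text{for every $j$ with }p_j=q_j,
\qquad\text{and}\qquad
\sum_j\chi_j(p)\ge\sum_j\chi_j(q).
\end{equation}
These are the substitutes condition and the law of aggregate demand. There are three standard examples.
\begin{itemize}
\item \emph{School choice.} Student $i$ has a strict ranking of acceptable schools and scores $a_{ij}\in[N]$, where $N\ge4$. Both are private. The student takes the best acceptable school with $p_j\le a_{ij}/N$, if there is one. Here $\eta=1/N$.
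\item \emph{Weighted matching.} Individual $i$ has values $v_{ij}\in[0,1]$ and takes the first good maximizing $v_{ij}-p_j$, provided the maximum is positive.
\item \emph{Gross substitutes} \cite{KC82}. Individual $i$ takes a set maximizing value minus price, with ties broken by a fixed infinitesimal perturbation of the prices. The first condition in \eqref{eq:subs} defines this class of valuations, and for them it implies the second \cite{HM05}.
\end{itemize}

\paragraph{Differential privacy.}
A mechanism $M$ is $\eps$-differentially private \cite{DMNS06} if
\[
\Pr[M(X)\in A]\le e^\eps\Pr[M(X')\in A]
\]
for all events $A$ and all datasets $X,X'$ that differ in one record. An allocation is \emph{jointly} $\eps$-private \cite{KPRU14} if, when record $i$ changes, this inequality holds for the bundles of everyone other than $i$. Private prices induce a jointly private allocation, because each bundle depends only on the prices and on its recipient's record and lottery \cite{HHRRW14}. Our mechanisms are private for every fixed value of the lotteries.

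\paragraph{Basic mechanisms.}
Privacy parameters add under adaptive composition. If one record changes a vector by at most $\Delta$ in $\ell_1$, then adding independent Laplace noise of scale $\Delta/\eps$ to its coordinates is $\eps$-private \cite{DMNS06}. We also use the exponential mechanism \cite{MT07}. Suppose that the changes one record causes in $J$ scores always lie in an interval of length $\Delta$. Then sampling proportionally to $\exp(-\eps\cdot\text{score}/\Delta)$ is $\eps$-private. With probability $1-\beta$, the sampled score is within $(\Delta/\eps)\log(J/\beta)$ of the minimum.

\section{Clearing Mechanisms}

\subsection{Smoothed Choice Rules}

We first replace discrete choices by fractional ones. A \emph{smooth rule} with constant $L\ge1$ is a map $f:[0,1]^m\to\R_{\ge0}^m$ such that
\[
\|f(p)\|_1\le1,\qquad \|f(p)-f(q)\|_1\le L\|p-q\|_\infty.
\]
For smooth rules $f_1,\dots,f_n$ with sum $F$, we call $p$ \emph{$K$-balanced} if
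\begin{equation}\label{eq:balanced}
F_j(p)\le s_j+K\quad\text{whenever }p_j<1,\qquad
F_j(p)\ge s_j-K\quad\text{whenever }p_j>0.
\end{equation}
When seeking $K$-balanced prices, we may assume
\begin{equation}\label{eq:wlog}
K\le n,\qquad s_j\le3n\quad\text{for all }j.
\end{equation}
Indeed, $p=0$ works if $K>n$. Otherwise a capacity above $3n$ can be replaced by $3n$, since \eqref{eq:balanced} then forces $p_j=0$.

Let $\gamma=1/\lceil12nmk^2/(\eta\beta)\rceil$. Round the prices randomly to the grid of width $\gamma$ and average:
\begin{equation}\label{eq:smoothing}
f_i(p)=\frac1k\int_0^1\chi_i\bigl(\gamma\lfloor p/\gamma+\tau\mathbf 1\rfloor+U_i\bigr)\,d\tau .
\end{equation}
This is a smooth rule with $L=2m/\gamma$, and it is substitutable when $\chi_i$ is. Our error will depend only on $\log L$, so we can afford a very fine grid. Privacy itself then ensures that the published prices rarely fall where $kf_i$ differs from the actual choice (Lemma~\ref{lem:transfer}).

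\subsection{Steepening Supply Curves}

Fix substitutable smooth rules. For $p\in\R^m$, let $\bar p$ be its coordinatewise projection onto $[0,1]^m$, and define the excess demand
\begin{equation}\label{eq:Z}
Z(p)=F(\bar p)-s-4n(p-\bar p).
\end{equation}
The map $Z$ is substitutable. If $\|Z(p)\|_\infty\le K$, then $\bar p$ is $K$-balanced.

Set
\begin{gather*}
R=\lfloor\log_2m\rfloor+1,\qquad T=\lceil\log_2(5nL)\rceil,\qquad b=\frac{4R(T+1)}{\eps},\\
B=b\log\frac{2mR}{\beta},\qquad H=48(bT+B).
\end{gather*}
The mechanism keeps a public increasing affine function $\ell_j$ for each good. In phase $r$, the extra supply of good $j$ at price $x$ is
\[
\varphi_j(x)=\clip_{rH}(\ell_j(x)),
\]
where $\clip_c$ is projection onto $[-c,c]$. Write $\varphi(p)=(\varphi_j(p_j))_j$. In a \emph{query}, the server runs a deterministic ascending auction to find $p\in[-1,2]^m$ with
\begin{equation}\label{eq:solve}
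\|Z(p)-\varphi(p)\|_1\le1.
\end{equation}
It keeps $p$ secret and releases $\tilde u=\varphi(p)+\xi$, where $\xi$ has independent Laplace coordinates of scale $b$.

Start with $A_1=[m]$ and $\tilde u=0$. Below, $\tilde u$ is always the latest answer. For $r=1,\dots,R$:
\begin{enumerate}
\item \emph{Restart.} For $j\in A_r$, set $\ell_j(x)=\tilde u_j+x$.
\item \emph{Steepen.} Repeat $T$ times: make a query, and replace $\ell_j$ by $2\ell_j-\tilde u_j$ for every $j\in A_r$.
\item \emph{Check.} Make a query and set $A_{r+1}=\{j\in[m]:|\tilde u_j|>(r-\frac12)H\}$. Stop if $A_{r+1}$ is empty.
\end{enumerate}
Finally, set $\hat p_j=\ell_j^{-1}(\tilde u_j)$ and publish the projection of $\hat p$ onto $[0,1]^m$.

Steepening rotates a line about the estimated equilibrium point. It doubles the precision with which a quantity reveals a price, while changing the supply at the current price only by the noise. A good whose supply is clipped no longer reveals its price, and the check sends it to the next phase.

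\begin{proposition}\label{prop:smooth}
For substitutable smooth rules, this mechanism is $\eps$-differentially private and runs in time polynomial in $n,m,L$. With probability at least $1-\beta$, its output is $K$-balanced for
\[
K=RH=O\!\left(\frac{\log^2(2m)\,\log^2(2nmL/\beta)}{\eps}\right).
\]
\end{proposition}

Applying it to the rules \eqref{eq:smoothing} gives the main result.

\begin{theorem}\label{thm:main}
For substitutable choice rules, there is an $\eps$-differentially private mechanism, running in time polynomial in $n,m,k,1/\eta,1/\beta$, whose output is $K$-clearing with probability at least $1-\beta$, where
\begin{equation}\label{eq:main}
K=O\!\left(\frac{k\,\Lambda^2\log^2(2m)}{\eps}\right).
\end{equation}
The value of $K$ is public and does not depend on the capacities.
\end{theorem}

The proofs are in Appendices~\ref{app:stability}--\ref{app:smoothing}.

\subsection{Stable Matching and Minimum-Cost Matching}

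In school choice, schools rank students by score and break ties by lottery. A matching of students to acceptable schools is \emph{stable} if it respects the capacities and no student prefers a school that has an empty seat or has admitted a lower-ranked student.

\begin{corollary}\label{cor:stable}
For integer capacities, cutoffs can be published under $\eps$-differential privacy, in time polynomial in $n,m,N,1/\beta$, such that with probability at least $1-\beta$ the induced matching is stable for capacities $s'$ with
\[
\max_j|s_j'-s_j|\le K=O\!\left(\frac{\log^2(2m)\log^2(nmN/\beta)}{\eps}\right).
\]
If every $s_j\ge K+1$, one can instead guarantee the following. No capacity $s_j$ is exceeded, and a school that turns anyone away has at most $2K+1$ empty seats. Moreover, each school ranks all its students above any other student it would receive in any stable matching for $s$.
\end{corollary}

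The second guarantee is the approximate stability and school dominance studied in \cite{KMRW15}.

For minimum-cost matching, let row $i$ of $C\in[0,1]^{n\times m}$ be the record of individual $i$. Suppose the capacities are integers with $\sum_js_j\ge n$. Let $\OPT$ be the least cost of assigning everyone within these capacities.

\begin{corollary}\label{cor:cost}
For $\alpha\in(0,1/2]$, prices can be published under $\eps$-differential privacy, in time polynomial in $n,m,1/\alpha,1/\beta$, such that with probability at least $1-\beta$ they induce an assignment $\sigma:[n]\to[m]$ with
\[
\sum_iC_{i,\sigma(i)}\le\OPT+\alpha,\qquad
|\sigma^{-1}(j)|\le s_j+O\!\left(\frac{\log^2(2m)\log^2(nm/(\alpha\beta))}{\eps}\right)\quad\text{for all }j.
\]
\end{corollary}

For the Euclidean costs $\|x_i-y_j\|_2$ of \cite{HNR26}, subtract the minimum of each row and divide by the diameter of the public set $Y$. The total excess cost is then at most $\alpha\operatorname{diam}(Y)$, with no dependence on the dimension and no bound on the private points. This is consistent with their lower bound, which concerns a bijection that is published in full. The proofs of both corollaries are in Appendix~\ref{app:cors}.

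\section{Privacy Lower Bounds}

Two questions remain: whether slack is needed at all, and whether Theorem~\ref{thm:main} needs its hypothesis. We answer both for all jointly private mechanisms, including those that publish nothing. Say that a mechanism \emph{has slack $K$} on an input if, with probability at least $1/2$, its allocation is induced by some lotteries and some $K$-clearing prices.

For the second question, we add \emph{families} to school choice. A family takes one seat at one school and two seats at another if it passes both cutoffs. Otherwise it takes nothing.

\begin{theorem}\label{thm:lower}
Let $K\ge0$ be an integer and let $n\ge(3m+7)(K+1)$. Consider a jointly $\eps$-private mechanism.
\begin{enumerate}
\item[(a)] Let $2k\le m$. If the mechanism has slack $K$ for all capacities and all additive valuations on at most $k$ goods, then
\[
2K+1\ge\frac{k\log\lfloor m/k\rfloor-\log2}{\eps}.
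\]
\item[(b)] If it has slack $K$ on every school-choice market with families and $N=4$ that has $0$-clearing cutoffs, then
\[
K+1\ge\frac{(\lfloor m/2\rfloor-1)\log2}{7\eps}.
\]
\end{enumerate}
\end{theorem}

Both parts are packing arguments \cite{HT10}. A group of $O(K)$ individuals shares a secret, and the bundles of the others reveal it. In (b), the schools form pairs, and the families allow each pair to settle with either one of its schools selective. The group applies to one school in each pair. It must be turned away everywhere, and this fixes the state of every pair. Thus $O(K)$ records determine $\lfloor m/2\rfloor$ bits of the allocation. Appendix~\ref{app:lower} gives the constructions.

\section{Extensions}\label{sec:ext}

\paragraph{Complements with Payments.}
The obstruction in Theorem~\ref{thm:lower}(b) disappears when prices are paid in money. Call a choice rule \emph{quasilinear} if $\chi_i(p)$ maximizes $v_i(z)-\langle p,z\rangle$ over a private set of bundles $z$, with ties broken in a fixed order. The set contains $0$, and $v_i(0)=0$. The valuation may have arbitrary complementarities.

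\begin{theorem}\label{thm:money}
For quasilinear choice rules, there is an $\eps$-differentially private mechanism whose output is $K$-clearing with probability at least $1-\beta$, where $K=O(k\Lambda^5/\eps)$.
\end{theorem}

This mechanism takes exponential time. It is given in Appendix~\ref{app:money}.

\paragraph{Welfare and Exact Feasibility.}
Let $V^\star$ be the largest total value of an allocation within the capacities.

\begin{corollary}\label{cor:welfare}
For quasilinear rules, take $K$ from Theorem~\ref{thm:money}, or from Theorem~\ref{thm:main} if the rules are also substitutable. A jointly $\eps$-private mechanism can achieve either of the following with probability at least $1-\beta$:
\begin{enumerate}
\item[(a)] total value at least $V^\star-nk\eta$, with loads at most $s_j+2K$;
\item[(b)] total value at least $(1-\alpha)V^\star-nk\eta$, with loads at most $s_j$, provided $\alpha\in(0,1)$ and every $s_j\ge2K/\alpha$.
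\end{enumerate}
\end{corollary}

For weighted matching, (b) is efficient and lowers the supply requirement of \cite{HHRRW14} from $\widetilde O(1/(\alpha^3\eps))$ to $\widetilde O(1/(\alpha\eps))$. Appendix~\ref{app:welfare} proves the corollary and shows that supply $\Omega(1/(\alpha\eps))$ is necessary.

\paragraph{Soft Assignments.}
Adding Gumbel noise of scale $\theta\le1$ to each option in weighted matching gives the choice probabilities
\[
f_{ij}(p)=\frac{e^{(v_{ij}-p_j)/\theta}}{1+\sum_le^{(v_{il}-p_l)/\theta}}.
\]
These form a substitutable smooth rule with $L=2/\theta$. Proposition~\ref{prop:smooth} therefore releases balancing prices for an entropically regularized assignment, with error polylogarithmic in $1/\theta$. Each individual can compute their own row of the soft assignment.

\section{Discussion}

With substitutes or with payments, privately clearing a market costs only logarithmic factors more than privately counting the loads at one fixed price vector. Stable matching is covered even though it need not minimize any potential. The property we use is that an individual's total effect on equilibrium quantities is bounded. Families destroy this property, and the required slack becomes linear in the number of schools.

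The results leave a gap between the lower bound $\log m/\eps$ and the four logarithms in \eqref{eq:main}. Our constants are large, and we have not evaluated the mechanisms on data. Both mechanisms need a trusted server. We do not know whether Theorem~\ref{thm:money} can be achieved in polynomial time under pure privacy, or whether a polynomial lower bound for families holds under approximate privacy.

\appendix

\section{Related Work}\label{app:related}

\subsection{Private Matching and Allocation}

The closest results are \cite{HHRRW14} and \cite{KMRW15}, from which we take the model of private prices and cutoffs. The bound of \cite{KMRW15} improves when preference lists are short. To our knowledge, no bound subpolynomial in $m$ was known for unrestricted lists, even under approximate privacy. The slicing technique of Cohen et al.\ \cite{CLNSS23} avoids composition over many groups that are removed from a dataset one after another. It does not address the cycles of rejections that arise in stable matching.

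Hsu et al.\ \cite{HHRW16} and Huang and Zhu \cite{HZ18} solve general allocation programs by noisy dual iteration. Under approximate privacy, the latter show that supply $\widetilde\Theta(\sqrt m/(\alpha\eps))$ is the right order when an individual may use all $m$ resources. These methods average the responses to many price vectors and rely on a convex dual objective, so they do not apply to stable matching. For quasilinear markets, our contribution is pure privacy with a single price vector and a bound governed by the bundle size.

Dinitz et al.\ \cite{DLLZ25} use logarithmic capacities to obtain a $1/(2+\eta)$-approximation for matching in general graphs under edge privacy. Hu et al.\ \cite{HNR26} keep capacities exact and publish the assignment under metric privacy. Both models are incomparable with ours. Adjusting capacities to obtain stability also appears, without privacy, in \cite{NV18}.

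\subsection{Stability, Localization, and Partial Coloring}

Lemma~\ref{lem:stability} is a form of the classical link between order preservation and $\ell_1$ contraction \cite{CT80}. Similar comparisons are used to invert demand systems \cite{BGH13}. Doubling the slopes is analogous to recursive regularization \cite{AZ18} and to its private versions for convex losses \cite{FKT20,ABG23}. Halving the set of unfinished goods follows the pattern of partial coloring \cite{Beck81} and of iterative correction of private answers \cite{GKM21}. The accumulating penalties in Appendix~\ref{app:money} follow the variational principles of \cite{Eke74,BP87}.

\section{Proofs of Results}

\subsection{Market Stability}\label{app:stability}

\begin{lemma}[Market stability]\label{lem:stability}
Let $Z:\R^m\to\R^m$ be substitutable and let each $\varphi_j:\R\to\R$ be nondecreasing. For all $p,q\in\R^m$,
\[
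\|\varphi(p)-\varphi(q)\|_1\le\|Z(p)-\varphi(p)\|_1+\|Z(q)-\varphi(q)\|_1.
\]
\end{lemma}

\begin{proof}
Let $S=\{j:p_j>q_j\}$ and let $w$ be the coordinatewise maximum of $p$ and $q$. The first condition in \eqref{eq:subs} gives $Z_j(p)\le Z_j(w)$ for $j\in S$ and $Z_j(q)\le Z_j(w)$ for $j\notin S$. The second gives $\sum_jZ_j(w)\le\sum_jZ_j(q)$. Hence
\[
\sum_{j\in S}Z_j(p)\le\sum_{j\in S}Z_j(w)\le\sum_{j\in S}Z_j(q).
\]
Together with the same inequality for $p$ and $q$ exchanged, this gives $\langle\zeta,Z(p)-Z(q)\rangle\le0$, where $\zeta_j=\operatorname{sign}(p_j-q_j)\in\{-1,0,1\}$. Since each $\varphi_j$ is nondecreasing,
\[
\|\varphi(p)-\varphi(q)\|_1=\langle\zeta,\varphi(p)-\varphi(q)\rangle
\le\langle\zeta,\varphi(p)-Z(p)\rangle+\langle\zeta,Z(q)-\varphi(q)\rangle.
\]
The claim follows from $\|\zeta\|_\infty\le1$.
\end{proof}

\subsection{Steepening Supply Curves}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
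Assume \eqref{eq:wlog} with $K=RH$. In every query, whatever the noise, each $\varphi_j$ is nondecreasing, is $2^T$-Lipschitz, and satisfies $|\varphi_j|\le RH\le n$. By \eqref{eq:Z},
\begin{equation}\label{eq:Zlip}
\|Z(p)-Z(q)\|_\infty\le(nL+4n)\|p-q\|_\infty\le2^T\|p-q\|_\infty.
\end{equation}

\emph{Answering a query.}
Start at $p=-\mathbf 1$, where $Z_j(p)\ge4n-s_j\ge n\ge\varphi_j(p_j)$ for all $j$. While some $j$ has $Z_j(p)-\varphi_j(p_j)>1/m$, raise $p_j$ by $1/(m2^{T+1})$ for the first such $j$. This lowers coordinate $j$ of $Z-\varphi$ by at most $1/m$. By \eqref{eq:subs}, it lowers no other coordinate. Thus $Z(p)\ge\varphi(p)$ throughout. If $p_j\ge2$, then $Z_j(p)\le-3n<\varphi_j(p_j)$, so all prices stay below $2$. The auction therefore ends after $O(m^2nL)$ steps, at a point of $[-1,2]^m$ satisfying \eqref{eq:solve}.

\emph{Privacy.}
The curves in a query depend only on earlier answers. Fix them, and let $Z,Z'$ come from neighboring datasets, with solutions $p,p'$. Since $\|Z(p')-Z'(p')\|_1\le2$, we have $\|Z(p')-\varphi(p')\|_1\le3$. Lemma~\ref{lem:stability} gives $\|\varphi(p)-\varphi(p')\|_1\le4$. Each query is therefore $(4/b)$-private. There are at most $R(T+1)$ queries, and the output is a function of their answers. The mechanism is $\eps$-private.

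\emph{The noise.}
Write $\xi^1,\dots,\xi^{T+1}$ for the noise vectors of phase $r$. They are independent of $A_r$. We claim that, with probability at least $1-\beta$, every executed phase satisfies
\begin{equation}\label{eq:good}
\|\xi^{T+1}\|_\infty\le B,\qquad
\sum_{t=1}^T\sum_{j\in A_r}|\xi_j^t|\le2bT|A_r|+2B.
\end{equation}
In a given phase, the first bound fails with probability at most $me^{-B/b}=\beta/(2R)$. Since $\E\exp(|\xi^t_j|/2b)=2<e$, Markov's inequality shows that the second fails with probability at most $e^{-B/b}\le\beta/(2R)$. This proves the claim. Assume \eqref{eq:good} from now on, and note that $B\le H/48$.

\emph{Movement in one phase.}
Fix an executed phase $r$, so $|A_r|\ge1$. For $t=1,\dots,T+1$, let $\varphi^t$ and $p^t$ be the curves and the solution in its $t$th query, and put $u^t=\varphi^t(p^t)$. Let the index $t=0$ refer to the last query of phase $r-1$. For $r=1$, take $\varphi^0=0$ and let $p^0$ be the result of the auction for these curves. In both cases,
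\begin{equation}\label{eq:start}
\|u^0\|_\infty\le(r-1)H,
\end{equation}
and the vector $\tilde u$ used in the restart is within $B$ of $u^0$ in every coordinate.

Define $e_t=\|\varphi^t(p^{t-1})-u^{t-1}\|_1$, the change in supply at the previous solution. By \eqref{eq:solve}, $\|Z(p^{t-1})-\varphi^t(p^{t-1})\|_1\le1+e_t$. Lemma~\ref{lem:stability} then gives $\|u^t-\varphi^t(p^{t-1})\|_1\le2+e_t$, so
\begin{equation}\label{eq:move}
\|u^t-u^{t-1}\|_1\le2+2e_t.
\end{equation}

We first bound $e_1$. If $j\notin A_r$, then $r\ge2$ and $|u_j^0|\le(r-\frac32)H+B<(r-1)H$. The line $\ell_j$ was therefore unclipped at $p_j^0$, and raising the cap does not change the supply there. If $j\in A_r$, the new supply is $\clip_{rH}(\tilde u_j+p_j^0)$, which is within $B+2$ of $u_j^0$. Thus $e_1\le(B+2)|A_r|$.

Next let $1\le t\le T$. Only goods in $A_r$ change after query $t$. For such a good, let $x=\ell_j(p^t_j)$ before the update, so $u_j^t=\clip_{rH}(x)$. Checking the cases $|x|\le rH$ and $|x|>rH$ shows that
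\[
\clip_{rH}(2x-u_j^t)=u_j^t.
\]
The new supply at $p_j^t$ is $\clip_{rH}(2x-u_j^t-\xi_j^t)$, which is therefore within $|\xi_j^t|$ of $u_j^t$. Hence $e_{t+1}\le\sum_{j\in A_r}|\xi_j^t|$.

Summing \eqref{eq:move}, and using \eqref{eq:good} and $b\ge4$, gives
\[
\|u^{T+1}-u^0\|_1\le2(T+1)+2(B+2)|A_r|+4bT|A_r|+4B
\le6(bT+B)|A_r|=\frac H8|A_r|.
\]

\emph{Halving.}
Every $j\in A_{r+1}$ has $|u_j^{T+1}|>(r-\frac12)H-B$. By \eqref{eq:start}, it contributes more than $H/4$ to $\|u^{T+1}-u^0\|_1$. Therefore $|A_{r+1}|\le|A_r|/2$. This does not require $A_{r+1}\subseteq A_r$. Since $2^R>m$, the mechanism stops in some phase $r\le R$ with $A_{r+1}$ empty.

\emph{Accuracy.}
Let $p$ and $u=\varphi(p)$ belong to the last query. Every good has $|u_j|\le(r-\frac12)H+B<rH$, so $u_j=\ell_j(p_j)$. Every line has slope $2^T$, because it was steepened $T$ times after its latest restart. Hence $\|\hat p-p\|_\infty\le B/2^T$. By \eqref{eq:solve} and \eqref{eq:Zlip},
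\[
\|Z(\hat p)\|_\infty\le\|u\|_\infty+1+B\le RH.
\]
The projection of $\hat p$ is therefore $RH$-balanced.
\end{proof}

\subsection{Smoothed Choice Rules}\label{app:smoothing}

The following lemma serves both mechanisms.

\begin{lemma}\label{lem:transfer}
Let each $\chi_i$ be substitutable or quasilinear. Let
\[
f_i(p)=k^{-1}\,\E_W\,\chi_i(p+W_p+U_i),
\]
where $W_p\in[-\gamma,\gamma]^m$ has a law depending only on $p$, and $p+W_p\ge0$. Suppose a mechanism is $\eps$-private on a class of smooth rules containing all such $f_i$ and the zero rule. Suppose also that, for capacities $s/k$, it returns $K$-balanced prices with probability at least $1-\beta/2$. Then its output on $f_1,\dots,f_n$ is $\eps$-private in the records and is $(kK+1)$-clearing with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
For fixed lotteries, record $i$ affects only $f_i$. This gives privacy.

As $p_j$ increases with the other prices fixed, $\chi_{ij}$ does not increase, and $\chi_i$ changes only when $\chi_{ij}$ decreases. For substitutable rules this follows from \eqref{eq:subs}. For quasilinear rules it holds because the best bundle with a given number of units of $j$ does not depend on $p_j$, and a higher $p_j$ favors fewer units. Thus $\chi_i$ changes at most $k$ times along any axis-parallel line.

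Fix $p$ and $W_p$, and pass from $p+U_i$ to $p+W_p+U_i$ one coordinate at a time. Conditional on the other coordinates of $U_i$, step $j$ meets a change with probability at most $k\gamma/\eta$. The discrepancy $\delta_i(p)=\|kf_i(p)-\chi_i(p+U_i)\|_1$ therefore satisfies
\[
\E_{U_i}\delta_i(p)\le2k^2m\gamma/\eta\qquad\text{for every fixed }p.
\]
Let $P$ be the output, and let $P'$ be the output when $f_i$ is replaced by the zero rule. Then $P'$ is independent of $U_i$. Applying privacy for each value of the lotteries gives
\[
\E\,\delta_i(P)\le e^\eps\,\E\,\delta_i(P')\le6k^2m\gamma/\eta\le\frac{\beta}{2n}.
\]
By Markov's inequality, $\|kF(P)-D(P)\|_1\le1$ with probability at least $1-\beta/2$. Together with \eqref{eq:balanced}, this gives \eqref{eq:clearing} with slack $kK+1$, except for the upper bound at goods with $P_j=1$. Those goods have load zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
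The rules \eqref{eq:smoothing} have the form required by Lemma~\ref{lem:transfer}. For each $\tau$, rounding applies a nondecreasing function to each coordinate, so it preserves \eqref{eq:subs}. Averaging also preserves it. The roundings of $p$ and $q$ differ for a set of $\tau$ of measure at most $m\|p-q\|_\infty/\gamma$, so we may take $L=2m/\gamma$. The integrand is constant on each of at most $m+1$ intervals, so $f_i$ is computed exactly from $m+1$ evaluations of $\chi_i$. Since $\log L=O(\Lambda)$, Proposition~\ref{prop:smooth} and Lemma~\ref{lem:transfer} give the theorem.
\end{proof}

\subsection{Stable Matching and Minimum-Cost Matching}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
School $j$ ranks students by $t_{ij}=a_{ij}/N-U_{ij}>0$, and it is available to student $i$ exactly when $t_{ij}\ge p_j$. Let $p$ be the $K$-clearing cutoffs from Theorem~\ref{thm:main}. A student who prefers $j$ to their match has $t_{ij}<p_j$. That student ranks below everyone admitted to $j$, and $p_j>0$. The matching is therefore stable for $s_j'=D_j(p)$ when $p_j>0$ and $s_j'=\max\{s_j,D_j(p)\}$ when $p_j=0$. By \eqref{eq:clearing}, $|s_j'-s_j|\le K$.

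For the second guarantee, run the mechanism with capacities $s_j-K-1$. Then $D_j(p)<s_j$ for all $j$, and $D_j(p)\ge s_j-2K-1$ when $p_j>0$. Any stable matching $\mu$ for $s$ is induced by cutoffs $q$, where $q_j$ is the lowest admitted $t_{ij}$ if $j$ is full and is zero otherwise. Let $S=\{j:p_j<q_j\}$. Every school in $S$ is full under $\mu$.

A student whom $\mu$ assigns to $S$ still has that school available under $p$, and gains no option outside $S$. The student therefore remains in $S$. This gives $\sum_{j\in S}D_j(p)\ge\sum_{j\in S}s_j$, which forces $S$ to be empty. Hence $p\ge q$. A student who attends $j$ under $\mu$ but not under $p$ must then have $t_{ij}<p_j$, and so ranks below everyone admitted to $j$ under $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Apply Theorem~\ref{thm:main} with $v_{ij}=1-C_{ij}/2$, resolution $\eta=\alpha/(2n)$, and capacities $s_j+K+1$. All loads are at most $s_j+2K+1$, and every good with a positive price has load above $s_j$. Since $\sum_js_j\ge n$, some good has price zero. It gives everyone positive utility, so everyone is assigned.

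Let $\sigma^\star$ be an optimal assignment. The choice of individual $i$ satisfies
\[
\tfrac12C_{i,\sigma(i)}+p_{\sigma(i)}\le\tfrac12C_{i,\sigma^\star(i)}+p_{\sigma^\star(i)}+\eta.
\]
Summing over $i$ gives
\[
\sum_iC_{i,\sigma(i)}-\OPT\le2\sum_jp_j\bigl(s_j-D_j(p)\bigr)+2n\eta\le\alpha.\qedhere
\]
\end{proof}

\subsection{Privacy Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $J$ datasets differ only within one group of $g$ individuals. Suppose also that, in any successful outcome, the bundles outside the group identify the dataset. Change the records of the group one at a time and apply joint privacy. On any one dataset, each of the $J$ disjoint identifying events then has probability at least $e^{-\eps g}/2$. Hence
\begin{equation}\label{eq:packing}
\eps g\ge\log(J/2).
\end{equation}
In both constructions, any remaining individuals demand nothing.

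(a) Give every good capacity $K+1$ and one \emph{observer}, who wants only that good and values it at $1/3$. Fix $k$ disjoint blocks of $\lfloor m/k\rfloor$ goods. A group of $2K+1$ individuals selects one good from each block. Every member values one unit of each selected good at $2/3$, additively.

If the observer of an unselected good is not served, its price is positive and its load is $0<s_j-K$. If the observer of a selected good is served, its price is at most $1/3$. Since $\eta\le1/4$, the whole group takes it too, and its load is $2K+2>s_j+K$. In a successful outcome, the unserved observers therefore identify the selected goods. Apply \eqref{eq:packing} with $J=\lfloor m/k\rfloor^k$ and $g=2K+1$.

(b) Let $M=K+1$. Form $\lfloor m/2\rfloor$ pairs of schools, and give each school capacity $6M$. For every school $a$ with partner $a'$, create $3M$ families of type $a$. Each needs one seat at $a$ and two at $a'$. All of them have score $4$ at $a'$. At $a$, exactly $M$ have score $3$ and the others have score $1$. Finally, a group of $7M$ single students has score $2$ everywhere. They share a list containing one school from each pair, in the order of the pairs.

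These markets have $0$-clearing cutoffs. Use $3/4$ at the listed schools and $0$ elsewhere. Each listed school then has load $6M$, and its partner has load $3M$.

Now take any $K$-clearing cutoffs. We show by induction over the pairs that no single student is admitted. Suppose none is admitted in the earlier pairs. Let $a$ be the listed school of the current pair, and let $x,x'$ count the admitted families of types $a,a'$.

Since $7M>6M+K$, some single student fails the cutoff at $a$. Thus $p_a>0$, and every family with score $1$ at $a$ also fails, so $x\le M$. The load of $a'$ is $2x+x'\le5M<6M-K$, which forces $p_{a'}=0$. If a single student passed the cutoff at $a$, so would all families with score $3$ or $4$ there. We would have $x=M$ and $x'=3M$, and the load of $a$ would exceed $7M$. This is impossible, which completes the induction.

Finally, $p_a>0$ gives $x+2x'\ge6M-K>5M$, so $x'>2M>x$. The bundles of the families thus reveal the listed school in every pair. Apply \eqref{eq:packing} with $J=2^{\lfloor m/2\rfloor}$ and $g=7M$.
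\end{proof}

\section{Generalizations to Other Settings}

\subsection{Complements with Payments}\label{app:money}

\begin{proof}[Proof of Theorem~\ref{thm:money}]
Let $W$ be uniform on $[0,\gamma]^m$, and define
\[
g_i(p)=\frac1k\,\E_W\max_z\bigl(v_i(z)-\langle p+W+U_i,z\rangle\bigr),\qquad
f_i(p)=\frac1k\,\E_W\,\chi_i(p+W+U_i).
\]
The function $g_i$ is $1$-Lipschitz in $\ell_\infty$, and $\nabla g_i=-f_i$. The laws of $p+W$ and $q+W$ are within total variation distance $m\|p-q\|_\infty/\gamma$, so $f_i$ is a smooth rule with $L=2m/\gamma$. By Lemma~\ref{lem:transfer}, it suffices to find balanced prices for smooth rules that have such potentials $g_i$. The zero rule is one of them. Write $s$ for the capacities divided by $k$, and set
\[
T=\lceil\log_2(10nmL)\rceil,\quad \eps'=\frac{\eps}{T^2},\quad \beta'=\frac{\beta}{2T^2},\quad
\kappa=1+\frac{8T}{\eps'}\log\frac{2m+1}{\beta'}.
\]
We find $K$-balanced prices for $K=2\kappa T+2=O(\Lambda^5/\eps)$, assuming \eqref{eq:wlog}.

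\emph{Minimizing over an $\ell_1$ ball.}
Let $h$ be $\sum_ig_i$ plus a public function, and suppose $h$ is $5nm$-Lipschitz in $\ell_\infty$. For public $c\in[0,1]^m$ and $\rho>0$, let $Q_0=\{p\in[0,1]^m:\|p-c\|_1\le\rho\}$. For $t=1,\dots,T$, put $r_t=\rho/2^t$ and consider the cubes
\[
\{p:\|p-c-r_tz\|_\infty\le r_t\},\qquad z\in\Z^m,\quad\|z\|_1\le2^t.
\]
Rounding $(p-c)/r_t$ toward zero shows that they cover $Q_0$. There are at most $(2m+1)^{2^t}$ of them. Score each cube that meets $Q_{t-1}$ by the minimum of $h$ on the intersection. Select one by the exponential mechanism with parameters $\eps'$ and $\Delta=8r_t$, and let $Q_t$ be its intersection with $Q_{t-1}$.

Replacing a record changes $h$ by a $2$-Lipschitz function, and $Q_{t-1}$ has $\ell_\infty$-diameter at most $4r_t$. The changes in the scores therefore lie in an interval of length $8r_t$, and the step is $\eps'$-private. With probability at least $1-\beta'$,
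\[
\min_{Q_t}h-\min_{Q_{t-1}}h\le\frac{8r_t}{\eps'}\Bigl(2^t\log(2m+1)+\log\frac1{\beta'}\Bigr)
\le\frac{8\rho}{\eps'}\log\frac{2m+1}{\beta'}.
\]
On $Q_T$, the function $h$ varies by at most $10nm\rho/2^T\le\rho$. Return the lexicographically first point $c'$ of $Q_T$. This procedure is $T\eps'$-private, and with probability at least $1-T\beta'$,
\begin{equation}\label{eq:ball}
h(c')\le\min_{Q_0}h+\kappa\rho.
\end{equation}

\emph{Shrinking the ball.}
Let $h_0(p)=\sum_ig_i(p)+\langle s,p\rangle$, so that $\nabla h_0=s-F$. Put $c_0=0$ and $\rho_l=m/2^l$. For $l=0,\dots,T-1$, apply the procedure to $h_l,c_l,\rho_l$, call its result $c_{l+1}$, and set
\[
h_{l+1}(p)=h_l(p)+2\kappa\|p-c_{l+1}\|_1.
\]
Each $h_l$ has Lipschitz constant at most $n+3nm+2\kappa Tm\le5nm$, as required. The $T$ calls together are $\eps$-private, and all satisfy \eqref{eq:ball} with probability at least $1-\beta/2$.

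On this event, every minimizer of $h_l$ over $[0,1]^m$ is within $\ell_1$-distance $\rho_l$ of $c_l$. This is clear for $l=0$. If it holds for $l$ and $p$ minimizes $h_{l+1}$, then
\[
\min h_l+2\kappa\|p-c_{l+1}\|_1\le h_{l+1}(p)\le h_{l+1}(c_{l+1})=h_l(c_{l+1})\le\min h_l+\kappa\rho_l,
\]
which proves it for $l+1$.

\emph{Accuracy.}
Let $p$ minimize $h_T$. The added penalties are together $2\kappa T$-Lipschitz in each coordinate. Optimality gives $F_j(p)\le s_j+2\kappa T$ when $p_j<1$, and $F_j(p)\ge s_j-2\kappa T$ when $p_j>0$. Form the output $\hat p$ from $c_T$ by moving each coordinate within $\rho_T$ of $0$ or $1$ to that endpoint. Then $\hat p_j>0$ implies $p_j>0$, and $\hat p_j<1$ implies $p_j<1$. Also $\|F(\hat p)-F(p)\|_\infty\le2nL\rho_T\le2$. Thus $\hat p$ is $K$-balanced.
\end{proof}

\subsection{Welfare and Exact Feasibility}\label{app:welfare}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
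For (a), use capacities $s_j+K$ and put $\lambda=1$. For (b), use capacities $s_j-K$ and put $\lambda=1-\alpha$. In both cases, $K$-clearing prices give the stated load bounds, and $D_j(p)\ge\lambda s_j$ whenever $p_j>0$.

Let $z_i$ be the bundle received by $i$, and let $z_i^\star$ be their bundle in an optimal allocation. At prices $p+U_i$, the bundle $z_i$ is at least as good as both $z_i^\star$ and $0$. Therefore
\[
v_i(z_i)-\langle p,z_i\rangle\ge\lambda\bigl(v_i(z_i^\star)-\langle p,z_i^\star\rangle\bigr)-k\eta.
\]
Summing over $i$ gives
\[
\sum_iv_i(z_i)\ge\lambda V^\star+\sum_jp_j\bigl(D_j(p)-\lambda s_j\bigr)-nk\eta\ge\lambda V^\star-nk\eta.\qedhere
\]
\end{proof}

The dependence on $\alpha$ is necessary already for one good, as for the packing programs of \cite{HZ18}. Let $\alpha\le1/4$, and suppose a jointly $\eps$-private mechanism is feasible and $(1-\alpha)$-optimal with probability $0.9$. Take an integer capacity $s\ge1$ and $s$ individuals of value $1/2$. Add $t=\min\{s,\lfloor1/\eps\rfloor\}$ individuals, whose value is $0$ in one dataset and $1$ in another.

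On the first dataset, at least $(1-\alpha)s$ individuals of value $1/2$ are served with probability $0.9$. On the second, this happens with probability at least $0.9/e>0.1$. Some successful outcome on the second dataset thus has value at most $(1+\alpha)s/2$, while the optimum is $(s+t)/2$. It follows that $t\le2\alpha s/(1-\alpha)<s$. Hence $t=\lfloor1/\eps\rfloor$ and $s\ge3\lfloor1/\eps\rfloor/(8\alpha)$.

\end{document}
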